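# A Lower Bound on the Oscillation of Gap Function Descent for Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—For every convex body and every proper face of positive dimension, an infinitely differentiable monotone variational inequality is constructed whose solution set is this face and for which no infinite sequence of nonsolutions that drives the gap function to zero with sufficient decrease can converge. In each direction, such a sequence oscillates over at least $7-4\sqrt3$ times the width of the face. For twice continuously differentiable monotone mappings, oscillation cannot be forced with any other solution set, and the constant is sharp in the plane. On the constructed problems, the method of local convex majorants fails to converge from every initial point that is not a solution, although all stationary points of the gap function are solutions.

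**Keywords:** variational and variational-like inequalities, gap function, convex majorants, sufficient decrease, faces of convex sets

## INTRODUCTION

Variational inequalities provide a common form for equilibrium and optimality conditions. Given a convex set $X\subset\mathbb R^n$ and a mapping $G$, the problem VI$(G,X)$ asks for a point $x\in X$ satisfying

$$G^{\mathrm T}(x)(y-x)\ge0\quad\forall y\in X. \tag{1}$$

For compact $X$, its solutions are the zeros in $X$ of the gap function

$$\varphi(x)=\max_{y\in X}G^{\mathrm T}(x)(x-y). \tag{2}$$

Nurminskii and Shamrai [1] proposed to minimize (2), and its analogue for variational-like inequalities, by means of local convex majorants. Theorem 2 in [1] states that the iterates converge to a solution if all stationary points of $\varphi$ in the initial sublevel set are global minimizers. This hypothesis always holds for smooth monotone $G$ (see [2, 3]). The argument in [1] concerns only the limit points of the iterates. It is therefore natural to ask whether convergence of the whole sequence can be secured by assuming monotonicity, by choosing better majorants, or by changing variables as in the example of [1].

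Convergence of the whole sequence is known for broad classes of descent and majorization methods under the Kurdyka–Łojasiewicz property, in particular for semialgebraic data (see [4, 5]). Without it, gradient trajectories of a smooth nonconvex function may have no limit (see [6]). For convex functions on the plane of any prescribed finite smoothness, Bolte and Pauwels [7] disproved the convergence of exact line search, block coordinate descent, and several other processes. The closest result to ours is Counterexample 3.7 of Bolte, Combettes, and Pauwels [8]. There the minimizers fill an edge of a rectangle, the level lines tilt alternately to the left and right, and the Frank–Wolfe iterates oscillate. We borrow this idea of alternating tilts. Each example in [7, 8], however, is built for a particular update rule.

This paper gives an obstruction that does not depend on the update rule. It applies to every infinite sequence of nonsolutions along which $\varphi$ tends to zero with sufficient decrease, even one chosen with full knowledge of the problem. For twice continuously differentiable monotone mappings on convex bodies, we show that the obstruction can occur exactly when the solution set is a proper face of positive dimension (Theorems 1 and 2). In the plane, we find its exact size (Theorem 3). It follows that the convergence assertion of [1] is false even for gradients of $C^\infty$ convex functions (Theorem 4). The conclusion of [1] about limit points is not affected.

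## 1. NOTATION AND DEFINITIONS

Throughout, $X\subset\mathbb R^n$ is a convex body (a compact convex set with nonempty interior) of diameter $D$. The mapping $G$ is twice continuously differentiable near $X$ and monotone on $X$, and $\nabla G$ is its Jacobian. The solution set of (1) is $S$, and we assume that $S\ne X$. We write

$$a_+=\max\{a,0\},\qquad \operatorname{wid}(A,\ell)=\max_{x\in A}\ell^{\mathrm T}x-\min_{x\in A}\ell^{\mathrm T}x,\qquad \kappa=7-4\sqrt3\approx0.0718.$$

A *face* of $X$ is a nonempty convex set $Q\subset X$ that contains both endpoints of every segment in $X$ whose relative interior meets $Q$. It is *proper* if $Q\ne X$. For a face, $X\setminus Q$ is convex and $Q=X\cap\operatorname{aff}Q$.

**Definition 1.** Let $\rho,p>0$. An infinite sequence $\{x^k\}\subset X\setminus S$ is a *descent sequence of type* $(\rho,p)$ if $\varphi(x^k)\to0$ and

$$\varphi(x^{k+1})\le\varphi(x^k)-\rho\|x^{k+1}-x^k\|^p\quad\forall k. \tag{3}$$

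The set of its limit points, which lies in $S$, is denoted by $\Lambda$.

Condition (3) holds with $p=2$ whenever $x^{k+1}$ minimizes, over a convex set containing $x^k$, a $2\rho$-strongly convex majorant of $\varphi$ that equals $\varphi$ at $x^k$.

**Definition 2.** A continuous curve $\gamma:[0,\infty)\to X\setminus S$ is a *guide curve* if $\varphi(\gamma(\tau))/N(\tau)\to1$ as $\tau\to\infty$ for some positive nonincreasing function $N$ tending to zero.

Attaching a path in $X\setminus S$ to the beginning of a guide curve gives another guide curve.

We use the following standard facts (see [9]).

(i) A variational inequality with a continuous mapping on a nonempty compact convex set is solvable. If the mapping is continuous and strongly monotone, there is exactly one solution on any nonempty closed convex set. This solution depends continuously on parameters if the mapping is jointly continuous and its modulus of strong monotonicity is locally bounded away from zero.

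(ii) The set $S$ is compact and convex, and

$$G^{\mathrm T}(x)(x-x^*)\ge0\quad\forall x\in X,\ x^*\in S. \tag{4}$$

(iii) The function $\varphi$ is Lipschitz on $X$. If $Y(x)$ is the set of maximizers in (2), the directional derivative of $\varphi$ is

$$\varphi'(x,d)=\max_{v\in Y(x)}\left[G^{\mathrm T}(x)d+(x-v)^{\mathrm T}\nabla G(x)d\right]. \tag{5}$$

It is convex in $d$ and upper semicontinuous in $(x,d)$.

## 2. DESCENT ALONG A CURVE

The first lemma shows that every stationary point of $\varphi$ on $X$ is a solution. This fact goes back to [2, 3].

**Lemma 1.** *For every $x\in X$, there is $y\in X$ with $\varphi'(x,y-x)\le-\varphi(x)$.*

**Proof.** Put $J=\nabla G(x)$. By (i), there is $y\in Y(x)$ such that $(v-y)^{\mathrm T}J(y-x)\ge0$ for all $v\in Y(x)$. By monotonicity,

$$(v-x)^{\mathrm T}J(y-x)\ge(y-x)^{\mathrm T}J(y-x)\ge0.$$

Since $G^{\mathrm T}(x)(y-x)=-\varphi(x)$, the assertion follows from (5). ∎

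The usual pseudogradient construction of critical point theory now lets us move a point to any lower positive level.

**Lemma 2.** *There is a locally Lipschitz mapping $\Pi(x,c)\in X$, defined for $x\in X$ and $0<c\le\varphi(x)$, such that*

$$\varphi(\Pi(x,c))=c,\qquad\|\Pi(x,c)-x\|\le2D\ln(\varphi(x)/c). \tag{6}$$

**Proof.** By Lemma 1 and upper semicontinuity, each point of $X\setminus S$ has a neighborhood on which $\varphi'(x,y-x)\le-\varphi(x)/2$ for one fixed $y\in X$. A partition of unity and convexity in $d$ give a locally Lipschitz mapping $V:X\setminus S\to X$ with $\varphi'(x,V(x)-x)\le-\varphi(x)/2$.

The trajectories of $\dot x=V(x)-x$ remain in $X$ and have speed at most $D$. They can be continued while $\varphi$ stays away from zero, and $e^{\tau/2}\varphi(x(\tau))$ is nonincreasing along them. Let $\Pi(x,c)$ be the unique point of level $c$ on the trajectory from $x$. Then (6) holds.

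On the compact set $\{\varphi\ge c_0\}$ with $c_0>0$, the field is Lipschitz, the travel times are bounded, and $\varphi$ decreases at a rate of at least $c_0/2$. By Gronwall's inequality, both the hitting time and $\Pi$ are therefore Lipschitz in $(x,c)$ for $c\ge c_0$. ∎

The next lemma reduces the construction of descent sequences to that of guide curves.

**Lemma 3.** *For every guide curve $\gamma$ and every $\rho>0$, there is a descent sequence of type $(\rho,2)$ that starts at $\gamma(0)$ and all of whose limit points are limit points of $\gamma(\tau)$ as $\tau\to\infty$.*

**Proof.** Replace $\gamma$ on each interval $[i,i+1]$ by a sufficiently fine inscribed polygon. This changes $\gamma$ by $o(1)$ and $\varphi\circ\gamma$ by a positive factor $1+o(1)$. Hence we may assume that $\gamma$ is locally Lipschitz.

For $i\ge1$, put $m_i=\varphi(\gamma(0))/i$, and let $\tau_i$ be the first time at which $\varphi\circ\gamma$ equals $m_i$. Then $0=\tau_1<\tau_2<\cdots$ and $\tau_i\to\infty$. Set $\tau_0=-1$ and extend $\gamma$ to $[-1,0]$ as a constant. Let $c(\tau)$ be piecewise linear with $c(\tau_i)=m_{i+1}$. On $[\tau_i,\tau_{i+1}]$, we have

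$$m_{i+2}\le c(\tau)\le m_{i+1}\le\varphi(\gamma(\tau)).$$

Moreover, on this interval $\varphi(\gamma(\tau))\le(1+o(1))N(\tau_i)=(1+o(1))m_i$ as $i\to\infty$. By (6), the curve $\xi(\tau)=\Pi(\gamma(\tau),c(\tau))$ starts at $\gamma(0)$ and satisfies $\|\xi(\tau)-\gamma(\tau)\|\to0$.

On $[\tau_i,\tau_{i+1}]$, the curve $\xi$ has a Lipschitz constant $L_i$, and $\varphi\circ\xi=c$ has a constant slope $-d_i<0$. Divide this interval into finitely many parts of length at most $d_i/(\rho L_i^2)$. The values of $\xi$ at all the division points form the required sequence. ∎

## 3. THE LOWER BOUND

Fix a proper face $Q$ of $X$ with $\dim Q\ge1$, and let $\mathcal T$ be the set of affine functions $t$ with $t(Q)=[0,1]$. For a smooth function $b$, denote by $\varphi_b$ the function (2) with $G=\nabla b$.

We first construct a single obstacle. It consists of two layers that cross a slab $\{t\in I\}$, and the gap is larger on the layer nearer to $Q$.

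**Lemma 4.** *Let $t\in\mathcal T$, $0<\lambda<1$, and $\varepsilon>0$ be such that the interval*

$$I=[2\lambda-1+10\varepsilon,\ \lambda^2-10\varepsilon] \tag{7}$$

*is nonempty, and let $U$ be an open neighborhood of $Q$. There are an affine function $u$ vanishing on $Q$ and a nonnegative convex function $b\in C^\infty(\mathbb R^n)$ such that $\{x\in X:u(x)\le2\}\subset U$ and, for $x\in X$:*

*(a) $b$ vanishes near $x$ if $u(x)\le\varepsilon$, and $b(x)>0$ if $u(x)\ge1$;*

*(b) $\varphi_b(x)\le1+\varepsilon$ if $t(x)\in I$ and $1-\varepsilon\le u(x)\le1$;*

*(c) $\varphi_b(x)\ge1+9\varepsilon$ if $t(x)\in I$ and $\lambda-\varepsilon\le u(x)\le\lambda$.*

**Proof.** Shrink $U$ so that $t>-\varepsilon$ on $U$ and $X\setminus U\ne\emptyset$. Put $K=\operatorname{conv}(X\setminus U)$ and $\theta=\varepsilon/(3+\varepsilon)$. Since $Q$ is a face, it does not meet $K$ or the compact convex set $\theta K+(1-\theta)X$. The latter set lies in $X$, so it does not meet $\operatorname{aff}Q$ either. Strict separation gives an affine function $u$ that vanishes on $Q$ and satisfies

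$$\theta\min_Ku+(1-\theta)\min_Xu>0.$$

As $\min_Xu\le0$, we can normalize $u$ by $\min_Ku=3$. Then $u\ge3$ on $X\setminus U$ and $u\ge-\varepsilon$ on $X$.

Let $M$ be the convolution of $\max\{a_1,a_2,a_3\}$ with an even $C^\infty$ probability density supported in $[-\varepsilon/2,\varepsilon/2]^3$. The function $M$ is smooth and convex, and it is not smaller than the maximum. It equals $a_i$ wherever $a_i$ exceeds both other arguments by at least $\varepsilon$. Define

$$b=M(4\varepsilon,\ \lambda u-t,\ u-\lambda)-4\varepsilon.$$

Note that $I\neq\emptyset$ implies $1-\lambda\ge(1-\lambda)^2\ge20\varepsilon$.

If $u(x)\le\varepsilon$, then $x\in U$, so the last two arguments of $M$ are at most $2\varepsilon$. If $u(x)\ge1$, the third argument is at least $20\varepsilon$. This proves (a).

In case (b), the third argument is at least $19\varepsilon$, and it exceeds the second by $(1-\lambda)u-\lambda+t\ge9\varepsilon$. Hence $\nabla b(x)=\nabla u$ and

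$$\varphi_b(x)=u(x)-\min_Xu\le1+\varepsilon.$$

In case (c), the second argument is at least $9\varepsilon$ and the third is nonpositive. Hence $\nabla b(x)=\nabla(\lambda u-t)$. Taking in (2) a point $y\in Q$ with $t(y)=1$, we obtain

$$\varphi_b(x)\ge\lambda u(x)-t(x)+1\ge1+9\varepsilon.\qquad∎$$

Placing countably many obstacles closer and closer to $Q$ yields the main result.

**Theorem 1.** *Let $Q$ be a proper face of a convex body $X$ with $\dim Q\ge1$. There is a convex function $g\in C^\infty(\mathbb R^n)$, vanishing on $Q$ with all its derivatives, such that the solution set of* VI$(\nabla g,X)$ *is $Q$ and every descent sequence, of any type $(\rho,p)$, satisfies*

$$\operatorname{wid}(\Lambda,\ell)\ge\kappa\operatorname{wid}(Q,\ell)\quad\forall\ell\in\mathbb R^n. \tag{8}$$

*In particular, $\operatorname{diam}\Lambda\ge\kappa\operatorname{diam}Q$, and no descent sequence converges.*

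**Proof.** *Construction of $g$.* Consider the triples $(t,\lambda,\varepsilon)$ allowed in Lemma 4 with $\lambda,\varepsilon$ rational and $t$ in a fixed countable dense subset of $\mathcal T$. List them as $(t_j,\lambda_j,\varepsilon_j)$, $j\ge1$, so that each occurs infinitely often.

Apply Lemma 4 successively with $U_j=\{x:\operatorname{dist}(x,Q)<1/j,\ u_{j-1}(x)<\varepsilon_{j-1}\}$, omitting the second condition for $j=1$. This gives functions $u_j$, $b_j$ and sets $C_j=\{x\in X:u_j(x)\le2\}$ with

$$C_{j+1}\subset\{x\in X:u_j(x)<\varepsilon_j\}\subset C_j,\qquad\bigcap_jC_j=Q. \tag{9}$$

Choose $\eta_j\in(0,1/2]$ so that a displacement of length at most $\eta_j$ changes $u_j$ by at most $\varepsilon_j$ and $u_{j+1}$ by at most $1$. Put $B_j=D\max_X\|\nabla b_j\|$. Now choose $a_j>0$ successively so small that

$$a_j(B_j+1)\le\eta_j^{\,j},\qquad a_jB_j\le2^{-j}a_i\varepsilon_i\quad(i<j),$$

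and that the series $g=\sum_ja_jb_j$ converges with all its derivatives uniformly on bounded sets.

The function $g$ is convex and nonnegative. By Lemma 4(a) and (9), it vanishes with all its derivatives on $Q$ and is positive on $X\setminus Q$. Thus $S=Q$ for $G=\nabla g$. On $C_j$, the gradients of all $b_i$ with $i<j$ vanish. Therefore,

$$|\varphi-a_j\varphi_{b_j}|\le\sum_{i>j}a_iB_i\le a_j\varepsilon_j\quad\text{and}\quad\varphi\le\eta_j^{\,j}\quad\text{on }C_j. \tag{10}$$

*A descent sequence cannot jump over the layers.* Let $\{x^k\}$ be of type $(\rho,p)$. Take $j_0$ such that $\eta_j^{\,j}\le\rho\eta_j^{\,p}$ for $j\ge j_0$. Since $\Lambda\subset Q$, there is $k_0$ such that $x^k\in C_{j_0}$ for $k\ge k_0$. We claim that, for $k\ge k_0$ and $j\ge j_0$,

$$u_j(x^{k+1})\le1\quad\Longrightarrow\quad|u_j(x^{k+1})-u_j(x^k)|\le\varepsilon_j. \tag{11}$$

Indeed, $x^k\notin Q$, so $x^k\in C_i\setminus C_{i+1}$ for some $i\ge j_0$. By (3) and (10), the step from $x^k$ has length at most $\eta_i$. Since $u_{i+1}(x^k)>2$, we get $u_{i+1}(x^{k+1})>1$. By (9), $u_l(x^{k+1})>1$ for all $l>i$. The premise of (11) thus gives $j\le i$. Consequently, $x^k\in C_j$ and the step has length at most $\eta_j$, which proves (11).

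*The oscillation.* Let $t\in\mathcal T$, $\alpha=\liminf t(x^k)$, and $\beta=\limsup t(x^k)$, so that $0\le\alpha\le\beta\le1$. We show that

$$4\beta\ge(1+\alpha)^2. \tag{12}$$

Otherwise, there is a rational $\lambda$ with $\sqrt\beta<\lambda<(1+\alpha)/2$, that is, $[\alpha,\beta]\subset(2\lambda-1,\lambda^2)$. Then some listed triple $(\tilde t,\lambda,\varepsilon)$ has the property that $\tilde t(x^k)$ lies in the interval (7) for all large $k$. Increase $k_0$ so that this holds for $k\ge k_0$. Take an index $j\ge j_0$ of this triple with $x^{k_0}\notin C_j$.

We have $u_j(x^{k_0})>2$ and $u_j(x^k)\to0$. Let $k'\le k''$ be the first indices after $k_0$ at which $u_j(x^k)\le1$ and $u_j(x^k)\le\lambda$, respectively. By (11), the point $x^{k'}$ falls under case (b) of Lemma 4, and $x^{k''}$ falls under case (c). Now (10) gives

$$\varphi(x^{k'})\le a_j(1+2\varepsilon)<a_j(1+8\varepsilon)\le\varphi(x^{k''}),$$

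which contradicts (3). This proves (12).

Put $\Delta=\beta-\alpha$. Inequality (12) says that $2\sqrt\Delta\ge1-\alpha$. Applied to $1-t$, it gives $2\sqrt\Delta\ge\beta$. Adding, we obtain $4\sqrt\Delta\ge1+\Delta$, so $\Delta\ge(2-\sqrt3)^2=\kappa$. Every linear function that is nonconstant on $Q$ becomes an element of $\mathcal T$ after scaling and shifting, and (8) follows. ∎

By Lemma 3, bound (8) also holds for the limit set of every continuous curve in $X\setminus Q$ along which $\varphi$ decreases to zero.

## 4. OTHER SOLUTION SETS

No other solution set can take the place of $Q$ in Theorem 1, even if $G$ is not required to be a gradient.

**Theorem 2.** *Under the assumptions of Section 1, suppose that $S$ is not a face of positive dimension. Then, for every $x^0\in X\setminus S$ and $\rho>0$, there is a convergent descent sequence of type $(\rho,2)$ starting at $x^0$.*

**Proof.** By Lemma 3, it suffices to find a convergent guide curve starting at $x^0$. If $S$ is a single point, take $\gamma(\tau)=\Pi(x^0,e^{-\tau}\varphi(x^0))$.

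Otherwise, $S$ is not a face, so there are $v\in X\setminus S$ and $y\in X$ such that the open segment $(v,y)$ meets $S$. If $S$ meets the interior of $X$, we can take $v=x^0$. If it does not, $x^0$ is joined to $v$ in $X\setminus S$ by two segments through an interior point. Hence it is enough to construct a convergent guide curve starting at $v$.

Let $x^*$ be the point of $S\cap[v,y]$ nearest to $v$. Put

$$v_\tau=x^*+e^{-\tau}(v-x^*),\qquad N=N(\tau)=\min_{0\le\tau'\le\tau}\varphi(v_{\tau'}).$$

The function $N$ is continuous, positive, and nonincreasing, and it tends to zero. Also, $x^*=(1-r^*_\tau)v_\tau+r^*_\tau y$, where $r^*_\tau$ decreases from $r_0^*<1$ to zero.

Consider the compact convex set $K=\{(rx,r):x\in X,\ 0\le r\le1\}$. For $\omega=(q,r)\in K$, put $A_\tau\omega=(1-r)v_\tau+q\in X$. Let $C$ be the maximum of $\omega^{\mathrm T}(\omega'-\omega)$ over $\omega,\omega'\in K$, and choose $\mu>0$ with $r_0^*+C\mu N(0)<1$. We seek $\omega\in K$ such that

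$$G^{\mathrm T}(A_\tau\omega)(A_\tau\omega'-A_\tau\omega)+N(r'-r)+\mu N^2\omega^{\mathrm T}(\omega'-\omega)\ge0\quad\forall\omega'=(q',r')\in K. \tag{13}$$

Since $A_\tau$ is affine, this is a strongly monotone variational inequality. Its solution $\omega(\tau)=(q,r)$ is continuous in $\tau$. Put $\gamma(\tau)=A_\tau\omega(\tau)$. As $N(0)=\varphi(v)$, the solution for $\tau=0$ is $\omega=0$, so $\gamma(0)=v$.

Substituting $\omega'=(r^*_\tau y,r^*_\tau)$ in (13) and using (4), we obtain $r\le r^*_\tau+C\mu N$. Thus $r<1$ and $r\to0$. Since $\|\gamma(\tau)-v_\tau\|\le rD$, the curve converges to $x^*$.

Substituting $\omega'=(x,1)$ with arbitrary $x\in X$ gives $\varphi(\gamma)\le N+C\mu N^2$.

Finally, we show that $\varphi(\gamma)\ge(1-r)N$. If $r=0$, then $\gamma=v_\tau$ and this is clear. If $r>0$, write $\omega=(r\bar y,r)$ and substitute $\omega'=0$. This gives $G^{\mathrm T}(\gamma)(v_\tau-\bar y)\ge N$, and it remains to note that $\gamma-\bar y=(1-r)(v_\tau-\bar y)$.

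Therefore, $\gamma$ avoids $S$ and $\varphi(\gamma)/N\to1$. ∎

**Corollary.** *A convex body is strictly convex if and only if, for every twice continuously differentiable monotone $G$, a convergent descent sequence starts from every point of $X\setminus S$.*

## 5. SHARPNESS OF THE CONSTANT

In the plane, no monotone mapping forces a larger oscillation than the gradient constructed in Theorem 1.

**Theorem 3.** *Under the assumptions of Section 1, let $n=2$. For every $x^0\in X\setminus S$ and $\rho>0$, there is a descent sequence of type $(\rho,2)$ starting at $x^0$ with $\operatorname{diam}\Lambda\le\kappa\operatorname{diam}S$.*

**Proof.** By Theorem 2, we may assume that $S$ is an edge of $X$. Then $X\setminus S$ is convex. By Lemma 3, it suffices to find a guide curve, with any initial point, whose limit set has the required diameter.

An affine change of coordinates, with $G$ transformed as a covector, preserves monotonicity, gap values, and ratios of lengths on $S$. We may therefore write $x=(t,w)$ and assume that $S=[0,1]\times\{0\}$ and $X\subset\{w\ge0\}$. Put $\alpha_*=2\sqrt3-3$ and $\beta_*=4-2\sqrt3$. Then

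$$\alpha_*+\beta_*=1,\qquad\beta_*-\alpha_*=\kappa,\qquad(1+\alpha_*)^2=4\beta_*. \tag{14}$$

*Reduction to the endpoints of the edge.* Choose $w_0>0$ so that $W=[1/4,3/4]\times(0,w_0]$ lies in $X$. On $W$, define

$$P_1=tG_1+wG_2,\qquad P_2=(t-1)G_1+wG_2,\qquad\varphi_0=\max\{P_1,P_2\}.$$

By (4), $P_1,P_2\ge0$. They do not vanish together, since $G\ne0$ outside $S$. Also, $wG_2=(1-t)P_1+tP_2\ge\varphi_0/4$. For $x'=(t',w')\in X$, we have

$$G^{\mathrm T}(x)(x-x')=(1-t')P_1+t'P_2-w'G_2. \tag{15}$$

Hence, by the compactness of $X$,

$$1\le\frac{\varphi(x)}{\varphi_0(x)}\le1+\max_{(t',w')\in X}\left[\operatorname{dist}(t',[0,1])-\frac{w'}{4w}\right]\longrightarrow1\quad\text{as }w\to0. \tag{16}$$

*A projective change of variables.* Put $z=(1-t,t)^{\mathrm T}/w$ and $s=z_1+z_2=1/w$. The set $W$ becomes the closed convex set

$$\Omega=\{z:s\ge1/w_0,\ s/4\le z_2\le3s/4\}.$$

Let $H(z)=s(P_1,P_2)^{\mathrm T}$. From (15), we get $H^{\mathrm T}(z)(z'-z)=ss'G^{\mathrm T}(x)(x-x')$. Adding the same identity with $z$ and $z'$ interchanged shows that $-H$ is monotone.

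For $c>0$ and $\sigma\in\mathbb R$, consider the strongly monotone mapping

$$E(z)=cs(1,1)^{\mathrm T}+c^2z-H(z)-q(\sigma),\qquad q(\sigma)=((-\sigma)_+,\sigma_+)^{\mathrm T}.$$

The solution $z(c,\sigma)$ of VI$(E,\Omega)$ is continuous in $(c,\sigma)$. Denote its $t$-coordinate by $t(c,\sigma)$.

The direction $z$ is feasible at this solution, so $E^{\mathrm T}z\ge0$. Since $H^{\mathrm T}z\ge s^2\varphi_0/4$, it follows that $\varphi_0\le4(c+c^2)$. The function $\varphi_0$ has a positive minimum on the side $w=w_0$ of $W$. Hence there is $c_0\in(0,0.1]$ such that, for $c\le c_0$ and all $\sigma$, we have $s>1/w_0$ and therefore $E^{\mathrm T}z=0$. From now on, $c\le c_0$.

If $1/4<t(c,\sigma)<3/4$, then $E=0$ at the solution. Since one component of $q(\sigma)$ is zero, in this case

$$c\le\varphi_0\le c+c^2. \tag{17}$$

Suppose that $\sigma>0$ and $t(c,\sigma)<3/4$. The direction $(0,1)^{\mathrm T}$ is feasible, so $E_2\ge0$ and hence $E_1\le0$. These inequalities give $\sigma\le(c+c^2)s$ and $P_1\ge c$, respectively. The latter bounds $s$, because $P_1\le\varphi\to0$ as $w\to0$. Consequently, $t(c,\sigma)=3/4$ for all sufficiently large $\sigma$. Symmetrically, $t(c,\sigma)=1/4$ for all sufficiently large $-\sigma$. Both statements hold locally uniformly in $c$.

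*The curve $\sigma\mapsto z(c,\sigma)$ does not cross the central strip backwards.* Put $\alpha=\alpha_*-c$ and $\beta=\beta_*+c$, and define

$$\sigma^-(c)=\max\{\sigma:t(c,\sigma)\le\alpha\},\qquad\sigma^+(c)=\min\{\sigma:t(c,\sigma)\ge\beta\}.$$

By the preceding paragraph and continuity, these numbers are finite, $\sigma^-$ is upper semicontinuous, and $\sigma^+$ is lower semicontinuous. We claim that $\sigma^-<\sigma^+$.

Otherwise, $\sigma=\sigma^+$ and $\sigma'=\sigma^-$ satisfy $\sigma<\sigma'$, and the corresponding solutions are $z=s(\alpha,\beta)^{\mathrm T}$ and $z'=s'(\beta,\alpha)^{\mathrm T}$. Both are interior points of $\Omega$, so strong monotonicity gives

$$(q(\sigma')-q(\sigma))^{\mathrm T}(z'-z)>0.$$

Therefore, either $\sigma<0$ and $z_1>z_1'$, or $\sigma'>0$ and $z_2'>z_2$. The two cases differ only by interchanging the coordinates and the two points, so we consider the first.

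Here $\alpha s>\beta s'$, so both components of $z-z'$ are positive. Since $\sigma<0$ and $E_2(z)=0$, we have $H_2(z)\ge cs$. Using $H_1\ge0$, the monotonicity of $-H$, and (17) at $z'$, we obtain

$$cs(\beta s-\alpha s')\le H^{\mathrm T}(z)(z-z')\le H^{\mathrm T}(z')(z-z')\le c(1+c)s'(s-s').$$

For $\theta=s/s'$, this means that

$$\beta\theta^2-(1+\alpha_*)\theta+1+c\le0.$$

By (14), the discriminant equals $4\beta_*-4\beta(1+c)<0$. This contradiction proves the claim.

*The guide curve.* By semicontinuity, each $c\in(0,c_0]$ has a neighborhood on which some constant lies strictly between $\sigma^-$ and $\sigma^+$. A partition of unity gives a continuous function $\sigma(c)$ strictly between them. The point $x(c)\in W$ corresponding to $z(c,\sigma(c))$ satisfies $\alpha_*-c<t<\beta_*+c$ and (17). As $c\to0$, we get $w\to0$, and then $\varphi(x(c))/c\to1$ by (16). Thus $\gamma(\tau)=x(c_0e^{-\tau})$ is a guide curve whose limit points lie in the segment $[\alpha_*,\beta_*]\times\{0\}$ of length $\kappa$. ∎

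## 6. APPLICATION TO LOCAL CONVEX MAJORANTS

Let $h(x,y)=G^{\mathrm T}(x)(x-y)$. For problem (1), the majorant of [1] is

$$\psi(x,z)=\max_{y\in X}\left[h(x,y)+\nabla_xh(x,y)z\right]+R\|z\|^2.$$

The constant $R>0$ bounds the Hessians of both terms of $h$, so that

$$\|\nabla^2_{xx}h(x,y)\|\le2R\quad\forall x,y\in X. \tag{18}$$

The method sets $x^{k+1}=x^k+z^k$, where $z^k$ minimizes $\psi(x^k,z)$ subject to $\|z\|\le\delta$ and $x^k+z\in X$. It stops if $z^k=0$.

**Theorem 4.** *Let $X$, $Q$, and $G=\nabla g$ be as in Theorem 1. Then every stationary point of $\varphi$ on $X$ is a solution. For every $x^0\in X\setminus Q$, every $\delta>0$, and every $R$ satisfying (18), the method generates an infinite sequence with $\varphi(x^k)\to0$. This sequence satisfies (8) and does not converge.*

**Proof.** The first assertion follows from Lemma 1. It remains to verify that $\{x^k\}$ is a descent sequence.

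By (18), $\varphi(x+z)\le\psi(x,z)\le\varphi(x+z)+2R\|z\|^2$. The left inequality and strong convexity give (3) with $\rho=R$ and $p=2$. If $x^k\notin Q$, the right inequality at the point $\Pi(x^k,e^{-\theta}\varphi(x^k))$ gives

$$\varphi(x^{k+1})\le e^{-\theta}\varphi(x^k)+8RD^2\theta^2,\qquad0<\theta\le\delta/(2D). \tag{19}$$

Taking $\theta$ small shows that the method does not stop outside $Q$.

Suppose that $x^k\notin Q$ but $x^k+z^k\in Q$. The gradient and the Hessian of $h(\cdot,y)$ vanish on $Q$. Integrating (18) along the step, we therefore obtain the strict inequality

$$L:=\max_{y\in X}\|\nabla_xh(x^k,y)\|<2R\|z^k\|.$$

For $\theta<1$ close to $1$,

$$\psi(x^k,\theta z^k)-\psi(x^k,z^k)\le(1-\theta)\|z^k\|\left(L-R(1+\theta)\|z^k\|\right)<0,$$

which contradicts the choice of $z^k$. Thus all the iterates lie outside $Q$.

Finally, by (19), the limit $\varphi^*$ of $\varphi(x^k)$ satisfies $(1-e^{-\theta})\varphi^*\le8RD^2\theta^2$ for all small $\theta>0$. Hence $\varphi^*=0$. ∎

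A Hölder continuous change of variables does not remove the obstruction. Let $F$ map a convex set $X'$ onto $X$ with Hölder exponent $\nu$. The variational-like inequality

$$G^{\mathrm T}(F(x))[F(y)-F(x)]\ge0\quad\forall y\in X'$$

has the gap function $\varphi\circ F$. If $\{x^k\}$ is a descent sequence for $\varphi\circ F$ with exponent $p$, then $\{F(x^k)\}$ is a descent sequence for $\varphi$ with exponent $p/\nu$. For the mapping $G$ of Theorem 1, neither sequence can converge.

For example, take the sets used in Section 5 of [1]: $X$ is the nonnegative quarter of the unit disk, $X'=\{x\ge0:x_1+x_2\le1\}$, and $F(x)=(\sqrt{x_1},\sqrt{x_2})^{\mathrm T}$. With $Q=[0,1]\times\{0\}$, Theorem 1 gives a $C^\infty$ convex objective on $X$ for which every descent sequence in the triangle $X'$ satisfies

$$\limsup_{k\to\infty}\sqrt{x_1^k}-\liminf_{k\to\infty}\sqrt{x_1^k}\ge7-4\sqrt3.$$

Theorems 2 and 3 are existence statements whose constructions use the solution set. They do not assert that the particular method of [1] converges when $S$ is not a face. We have also not determined the best constant for an individual face when $n\ge3$.
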